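# Removing Intermediaries from Correspondent Banking Networks: A Sharp Threshold at Twice the Diameter

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We study how many intermediaries must remain in a directed network of diameter $p$ if $t$ prescribed correspondents are kept and the remaining network must have diameter at most $q$. We prove that this number is bounded independently of the size of the network if and only if $q\ge 2p$. At $q=2p$, the worst-case cost is asymptotically exactly $(p-1)2^p$ intermediaries per correspondent. For every larger $q$ we determine it within an absolute constant factor; at $q=(2+\varepsilon)p$ it has order $p\,4^{1/\varepsilon}$ for large $p$. At $q=2p-1$, a fixed number of correspondents can force polynomially many intermediaries to remain. For $q\le 2p-2$, two correspondents can force a constant fraction of the network. The same threshold governs computation: unless P = NP, the smallest admissible subnetwork can be approximated within a constant factor if and only if $q\ge 2p$.

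## 1. INTRODUCTION

A correspondent banking (CB) network is a digraph whose vertices are banks and whose edges are the relationships along which payments travel. Some banks, the *correspondents*, serve customers directly. The others, the *intermediaries*, only pass payments on. Every intermediary adds risk and compliance cost, while every extra step on a route adds fees and delay.

### 1.1. The Aspirations of the Work

Safaei and Sergienko [1] reduce the optimization of a CB network to the following problem. Remove as many banks as possible from its giant strongly connected component, without touching the correspondents, so that the rest stays strongly connected and keeps its diameter. They leave the solution to future work. We ask what can be guaranteed, and what can be computed, for every permitted value of the new diameter.

The difficulty is that the requirement is recursive. A bank kept in order to connect two others must itself be close to every remaining bank. This may require further banks, which have requirements of their own. In an undirected graph of diameter $p$, a breadth-first tree stops the recursion at once: $1+(t-1)p$ vertices suffice for diameter $2p$. In a digraph, joining each correspondent to and from a root guarantees only diameter $4p-2$.

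### 1.2. Literature Review

Most earlier work removes edges and keeps every vertex. Khuller et al. [2] approximate the smallest strongly connected spanning subgraph. Dodis and Khanna [3] and Chimani and Spoerhase [4] add a bound on all distances. The closest extremal work is that of Choudhary and Gold [5], who construct sparse spanning subgraphs of digraphs with about $3/2$ or $5/3$ times the original diameter. In these problems the pairs to be connected are fixed in advance, and two breadth-first trees already give diameter $2p$.

For vertex removal, Gutin et al. [6] prove that deleting exactly $k$ vertices while preserving strong connectivity is W[1]-hard. They impose no diameter constraint. We know of no earlier bounds for the problem studied here.

### 1.3. Contribution

Let $G$ be a digraph of order $n$ and diameter at most $p$, and let $T$ be a set of $t$ correspondents. A *$q$-backbone* is a vertex set $S\supseteq T$ that induces a subgraph of diameter at most $q$. Let $f_{p,q}(t)$ be the supremum, over all such pairs $(G,T)$, of the size of a smallest $q$-backbone.

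**Main Theorem:** Fix integers $q\ge p\ge2$.

(a) Suppose $q=2p+s$ with $s\ge0$, and let $\rho>1$ solve $\rho^{-\lfloor s/2\rfloor-1}+\rho^{-\lceil s/2\rceil-1}=1$. Then, as $t\to\infty$,
$$1+(p-1)\rho^{\,p-s}-o(1)\;\le\;\frac{f_{p,q}(t)}{t}\;\le\;1+(p-1)\rho^{\,p+\lceil s/2\rceil}.$$
The upper bound holds for every $t$, and the two powers of $\rho$ differ by a factor of at most 8. In particular,
$$\lim_{t\to\infty}\frac{f_{p,2p}(t)}{t}=1+(p-1)2^p.$$

(b) Suppose $q=2p-1$. There is a constant $t=t(p)$ such that, for every large $n$, some network has no $q$-backbone of size at most $n^{1/(10p)}$.

(c) Suppose $q\le2p-2$. There are arbitrarily large networks with two correspondents in which every $q$-backbone has at least $n/(2p-2)$ vertices.

(d) If $q\ge2p$, a smallest $q$-backbone can be approximated within a constant factor in linear time. If $q<2p$, approximation within any constant factor is NP-hard. If $q\le2p-2$, so is approximation within $n^{1-\varepsilon}$, for every $\varepsilon>0$.

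### 1.4. Methodology

The upper bound alternately adds shortest paths to and from a root. A counter decreases at each alternation, so the recursion stops. For the matching lower bound, we build a network whose vertices record how they were constructed, and show that every backbone contains essentially the same recursion tree. This network is a finite version of a free completion, in the spirit of Hall's free projective planes [7].

Part (b) rests on a structural argument about sparse digraphs of diameter $2p-1$. One step uses the observation that a ball around any vertex dominates the digraph at the complementary radius, as in [5, 8]. Another is related to Goldberg's bound on diameter in terms of the number of surplus edges [9]. Parts (c) and (d) use vertices labelled by a source class and a target class. Labels of this kind appear in the diameter lower bounds of Li [8] and of Dalirrooyfard and Wein [10].

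### 1.5. Assumptions and Structure of the Paper

1. Digraphs are finite and unweighted, with no loops or parallel edges. Cycles of length two are allowed.
2. Correspondents cannot be removed, and no relationship can be created.
3. As in [1], the diameter constraint applies to all remaining banks.

Section 2 fixes notation. Section 3 proves the Main Theorem, apart from a standard random-graph lemma proved in Appendix A. Section 4 evaluates the bounds for $p=6$, and Section 5 concludes.

## 2. NETWORK DESIGN AND DEFINITIONS

***Network***: a pair $(G,T)$, where $G$ has diameter at most $p$ and $T$ is a nonempty set of vertices.

***Distance***: $d_S(u,v)$ is the distance from $u$ to $v$ in the induced subgraph $G[S]$. The distance to or from a set is the minimum over its members. The *out-ball* of radius $k$ at $u$ consists of the vertices at distance at most $k$ from $u$. *In-balls* are defined likewise.

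***Split***: for $s\ge0$, a pair $(\alpha,\beta)$ of positive integers with $\alpha+\beta=s+2$. The *balanced* split is $(\lfloor s/2\rfloor+1,\lceil s/2\rceil+1)$.

***Branching Numbers***: given a split, define the nondecreasing sequence $N=N_{\alpha,\beta}$ by
$$N(j)=1\quad(j\le0),\qquad N(j)=N(j-\alpha)+N(j-\beta)\quad(j\ge1).$$
Unfolding the recurrence gives
$$N(j-\alpha)=1+\sum_{k\ge1:\ j-k\alpha\ge1}N(j-k\alpha-\beta),\tag{1}$$
and the same identity holds with $\alpha$ and $\beta$ exchanged.

By convexity, every split satisfies $\rho^{-\alpha}+\rho^{-\beta}\ge1$, with equality for the balanced split. Induction therefore gives
$$N(j)\ge\rho^{j}\ \text{ for every split},\qquad N(j)\le\rho^{\,j+\beta-1}\ \text{ for the balanced split and } j>-\beta.\tag{2}$$
For the balanced split, $2\rho^{-(s+2)/2}\le1\le2\rho^{-\alpha}$. Hence
$$4^{1/(s+2)}\le\rho\le4^{1/(s+1)}.\tag{3}$$

## 3. NETWORK ANALYTICS

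The first two theorems treat $q\ge2p$. The next two show that no bound in terms of $p$ and $t$ exists below this value. The last two concern computation.

### 3.1. Inferences on Backbones with $q\ge2p$

Throughout this subsection, $q=2p+s$ with $s\ge0$.

**Theorem 1:** For every split, every network has a $q$-backbone with at most $t+(t-1)(p-1)N(p)$ vertices. For fixed $p$, it can be found in linear time.

**Proof:** Fix $r\in T$. Start with $S=T$, and call $\mathrm{IN}(\tau,p)$ and $\mathrm{OUT}(\tau,p)$ for every $\tau\in T\setminus\{r\}$, where the procedures are as follows.

- $\mathrm{IN}(z,j)$: add to $S$ a shortest path $z=z_0\to\dots\to z_m=r$ of $G$. For each $k\ge1$ with $i=p-j+k\alpha<m$, call $\mathrm{OUT}(z_i,\,j-k\alpha)$.
- $\mathrm{OUT}(z,j)$: add to $S$ a shortest path $r=z_m\to\dots\to z_0=z$ of $G$. For each $k\ge1$ with $i=p-j+k\beta<m$, call $\mathrm{IN}(z_i,\,j-k\beta)$.

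The new second argument equals $p-i$. It is positive and smaller than $j$, so the process terminates.

For the final set $S$, each call $\mathrm{IN}(z,j)$ satisfies $d_S(r,z)\le j$, and each call $\mathrm{OUT}(z,j)$ satisfies $d_S(z,r)\le j$. For an initial call, the required path is added by the other call at $\tau$. For a later call, it is a part of length $m-i\le p-i$ of the caller's path.

Consider a vertex $z_i\ne r$ on the path added by $\mathrm{IN}(z,j)$. Clearly $d_S(z_i,r)\le p$. If $i<p-j+\alpha$, then $d_S(r,z_i)\le j+i\le p+\alpha-1$. Otherwise $z_i$ lies at most $\alpha-1$ steps after a vertex at which OUT was called, and the same bound holds. The paths added by OUT are treated symmetrically. Thus every $z\in S$ satisfies
$$d_S(r,z)\le p+\alpha-1,\qquad d_S(z,r)\le p+\beta-1,$$
and the diameter of $G[S]$ is at most $q$.

By (1) and induction, $\mathrm{IN}(z,j)$ and its descendants add at most $N(j-\alpha)$ paths, while $\mathrm{OUT}(z,j)$ and its descendants add at most $N(j-\beta)$. Each correspondent therefore accounts for at most $N(p)$ paths, each with at most $p-1$ new vertices. Two breadth-first searches supply all the paths. □

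**Theorem 2:** As $t\to\infty$,
$$f_{p,q}(t)\ge t+(1-o(1))\,t\,(p-1)\min N_{\alpha,\beta}(p-s),$$
where the minimum is over all splits.

**Proof:** We construct a network, locate the hubs of a smallest backbone, and count the paths that must lead to and from them.

**Step 1: The network.** Put $R=(p+2)q$. Define sets of *terms* by
$$W_0=T\cup\{*\},\qquad W_{k+1}=T\cup\{(x,y,i):x,y\in W_k,\ 1\le i\le p-1\}.$$
We regard a term as a labelled binary tree. The term $(x,y,i)$ has left subterm $x$, right subterm $y$ and *position* $i$.

The *truncation* $\pi:W_{k+1}\to W_k$ fixes correspondents. It sends $(x,y,i)$ to $*$ if $k=0$, and to $(\pi x,\pi y,i)$ otherwise. Thus truncating a member of $W_R$ preserves the correspondents at depth at most $R-1$ and the positions at depth at most $R-2$.

Let $G$ have vertex set $W_R$ and the following edges, with loops omitted:

- *entry edges* $u\to(\pi u,y,1)$;
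- *inner edges* $(x,y,i)\to(x,y,i+1)$;
- *exit edges* $(x,\pi v,p-1)\to v$.

Here $u,v$ range over $W_R$ and $x,y$ over $W_{R-1}$. An edge may be both an entry edge and an exit edge.

The *ear* $E=(x,y)$ consists of the vertices $E_i=(x,y,i)$. Distinct ears are disjoint. The ear $(\pi u,\pi v)$ gives a route of length at most $p$ from $u$ to $v$, so $(G,T)$ is a network.

The construction has a *mirror symmetry*: reverse all edges, exchange left and right, and replace each position $i$ by $p-i$. Accordingly, we give $(x,y,i)$ the *left state* $i$ and the *right state* $p-i$. Both states of a correspondent are $p$.

**Step 2: The hubs.** Let $S$ be a smallest $q$-backbone, so that $|S|=O(t)$ by Theorem 1. All paths below lie in $G[S]$.

Put $\lambda=\lceil\log t\rceil$. Call a correspondent *light* if it occurs in at most $\lambda$ vertices of $S$. A vertex contains at most $2^R$ correspondents, so all but $o(t)$ correspondents are light. A correspondent is *visible* in a vertex if it occurs there at depth less than $R$. Let $H_0$ be the set of vertices of $S$ in which no light correspondent is visible.

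Two adjacent vertices of $S\setminus H_0$ contain a common light correspondent. For an entry or inner edge, take one that is visible in the tail. For an exit edge, take one that is visible in the head. Each vertex of $S\setminus H_0$ therefore has at most $2^R\lambda$ neighbours in $S\setminus H_0$.

Choose $u\in S$ maximizing $a=d_S(u,H_0)$. Let $B$ be the set of vertices reachable from $u$ by a path of length at most $q$ that avoids $H_0$. Then $|B|\le(2^R\lambda+1)^q=o(t)$. In particular $B\ne S$, so $H_0\ne\emptyset$ and $a\le q$.

Put $H=H_0\cup B$ and $b=q-a$. A shortest path from $u$ to a vertex outside $B$ meets $H_0$, and does so after at least $a$ steps. Hence
$$d_S(z,H)\le a\quad\text{and}\quad d_S(H,z)\le b\qquad\text{for all }z\in S.\tag{4}$$

Call a correspondent *good* if it is not visible in any vertex of $H$. Every light correspondent that does not occur in $B$ is good, so there are $t-o(t)$ good correspondents. Call a vertex *marked* if a good correspondent occurs in it at depth less than $R-q$.

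**Lemma 1:** Suppose a shortest path from a marked vertex to $H$ starts with an entry edge. Then it contains a whole ear, preceded only by entry and inner edges and followed by an exit edge. In particular, its length is at least $p$.

**Proof:** An entry or inner edge increases the depth of the good correspondent by at most one. The path has at most $q$ edges, so along such edges alone the correspondent stays visible and $H$ is not reached. The first edge of neither kind is an exit edge, and its tail has position $p-1$. Since the path starts with an entry edge, the preceding $p-1$ edges enter and traverse an ear. □

**Lemma 2:** Let $z\in S$, and let $w$ be the subterm of $z$ reached by $m\ge0$ left steps. Suppose $w$ has left state $j$ and contains a good correspondent at depth less than $R-q$ in $z$. Then $d_S(H,z)\ge j$.

**Proof:** We use induction on $m$. Take a shortest path from $H$ to $z$ and delete its final run of inner edges. What remains ends at a marked vertex, so it has a last edge. If this is an exit edge, the mirror of Lemma 1 gives length at least $p\ge j$.

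Otherwise it is an entry edge. If $m=0$, then $j-1$ inner edges were deleted, so the length is at least $j$. If $m\ge1$, the tail of the entry edge truncates to the left subterm of $z$. That tail satisfies the hypothesis with $m-1$, which completes the induction. □

Only entry edges leave a correspondent, and only exit edges arrive at one. Lemma 1 and its mirror therefore give $a,b\ge p$. Thus
$$\alpha=b-p+1,\qquad\beta=a-p+1$$
is a split. We use its branching numbers from now on.

**Step 3: The forced ears.** Let $w$ be a marked vertex with left state $j$, and suppose that some shortest path from $w$ to $H$ starts with an entry edge. Fix such a path. We call the ear $E$ given by Lemma 1 the *in-ear at $w$*, and say that it has *state* $j$. *Out-ears* are defined by the mirror symmetry.

By (4), at most $a-p\le s$ vertices of the path lie strictly between $w$ and $E_1$. This has two consequences.

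- **(P1)** From a vertex of $E$, a truncated copy of $w$ is reached by at most $s+1$ left steps. The subterms passed on the way have positions at most $s$.
- **(P2)** If the good correspondent in this copy has depth less than $R-q$ in $E_1$, then every path from $H$ that ends with an entry edge into $E_1$ has length at least $j+1$.

Property (P2) is Lemma 2 applied to the tail of the entry edge. Its depth condition is checked below.

Let $k\ge1$ satisfy $j-k\alpha>s$, and put $i=p-j+k\alpha$. Then $1\le i\le p-1$. Take a shortest path from $H$ to $E_i$ and delete its final run of inner edges, so that it ends at some $E_{i'}$.

The last remaining edge is not an entry edge, since (P2) would then give $d_S(H,E_i)\ge j+i=p+k\alpha>b$. So it is an exit edge, and the mirror of Lemma 1 gives $b\ge p+(i-i')$. Therefore
$$i-\alpha<i'\le i.$$
We obtain an out-ear at $E_{i'}$ whose state $p-i'$ lies between $j-k\alpha$ and $j-1$. We call it a *child* of $E$. Different values of $k$ give children with different states. By symmetry, out-ears have in-ears as children, with $\beta$ in place of $\alpha$.

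Suppose first that $p>s$. At each good correspondent, start with an in-ear and an out-ear, both of state $p$, and take children repeatedly. All states exceed $s$ and decrease strictly, so there are at most $p$ generations. By (P1), the correspondent occurs at depth at most $p(s+1)<R-q$ in each of these ears. This verifies all the depth conditions.

By (1) and induction, an in-ear of state $j$ has at least $N(j-s-\alpha)$ descendants, itself included. An out-ear of state $j$ has at least $N(j-s-\beta)$. Each good correspondent thus yields at least $N(p-s)$ ears, so far counted with multiplicity. If $p\le s$, we take only the in-ear at each good correspondent, which suffices because $N(p-s)=1$.

**Step 4: The ears are distinct.** From a vertex of one of these in-ears, take left steps until reaching a correspondent or a subterm of left state greater than $s$. By (P1), this is the copy of the vertex $w$ at which the ear was obtained, and it reveals the state of the ear. If $w$ is not a correspondent, it lies on the parent out-ear. We then continue by the mirror rule, and so on.

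This procedure reads off the correspondent and the states of all ancestors. Siblings have different states, so no ear occurs twice as an in-ear. By symmetry, no ear occurs twice as an out-ear.

Finally, an out-ear $E$ lies on a path from $H$ of length at most $b$, which continues for at least $p-1$ edges after $E_1$. This path reaches $E_1$ by an entry edge within $b-p+1\le s+1$ steps. If $E$ were also an in-ear of state $j>s$, then (P2) would require at least $s+2$ steps.

All the ears are therefore distinct. Each contributes $p-1$ intermediaries to $S$, which proves Theorem 2. □

**Corollary 1:** Part (a) of the Main Theorem holds. Moreover, if $s=\lfloor\varepsilon p\rfloor$ for a fixed $\varepsilon>0$, then $\rho^p\to4^{1/\varepsilon}$ as $p\to\infty$.

**Proof:** Combine Theorems 1 and 2 with (2). By (3), $\rho^{s}\le4$ and $\rho^{\lceil s/2\rceil}\le2$. The limit also follows from (3), and $\rho=2$ when $s=0$. □

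### 3.2. Inferences on Backbones with $q=2p-1$

The following proposition is proved in Appendix A.

**Proposition 1:** Fix $p\ge2$ and $t$. For every large $n$, there is a network of order $n$ with $t$ correspondents that has the following properties.

- **(Q1)** Every subgraph with $v\le n^{1/(10p)}$ vertices and $e$ edges satisfies $(p-\tfrac98)(e-v)\le v$. In particular, $e\le3v$.
- **(Q2)** Every in-ball or out-ball of radius $p-1$ contains fewer than $2p$ correspondents.

**Theorem 3:** Let $\Delta=103p^2$ and $t=2p\Delta^p$. In the network of Proposition 1, every $(2p-1)$-backbone has more than $n^{1/(10p)}$ vertices.

**Proof:** Suppose a smallest backbone $S$ has $v\le n^{1/(10p)}$ vertices. Degrees and distances refer to $K=G[S]$. Let $Z$ be the set of vertices whose in-degree and out-degree sum to at least $\Delta$. By (Q1),
$$|Z|\le 6v/\Delta.\tag{5}$$
We will obtain a contradiction by showing that $v\le17p^2|Z|$.

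**Step 1: Every vertex is within distance $p-1$ of $Z$, in both directions.** Suppose $d_S(u,Z)\ge p$. Then the out-ball of radius $p$ at $u$ has at most $\Delta^p$ vertices. Since $K$ has diameter at most $2p-1$, every correspondent is at distance at most $p-1$ from this ball. Now (Q2) gives $t<2p\Delta^p$, which is false. The other direction is symmetric. Applying (Q2) once more, we also get $t\le2p|Z|$.

**Step 2: There are few chains.** A *chain* is a weakly connected component of $K-Z$ that is a path on exactly $p-1$ vertices, each with in-degree and out-degree one in $K$. It is entered from one vertex of $Z$, its *tail*, and leads to one vertex of $Z$, its *head*.

At most $2p|Z|$ chains contain a correspondent. No two of the others have the same tail and the same head. Otherwise one of them could be deleted without changing any remaining distance, contrary to the minimality of $S$.

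Let $E\ne F$ be chains, let $y$ be the head of $E$, and let $x$ be the tail of $F$. The distance from the first vertex of $E$ to the last vertex of $F$ is $2(p-1)+d_S(y,x)$. Hence $d_S(y,x)\le1$.

Suppose there are at least 8 distinct heads and at least 16 distinct tails. Choose 8 heads and 8 tails different from them, together with one chain for each chosen vertex. At least 56 of the 64 head–tail pairs involve two different chains, and each such pair is an edge. This gives 56 edges on 16 vertices, contrary to (Q1).

So there are fewer than 8 heads or fewer than 16 tails. The total number of chains is therefore at most $(16+2p)|Z|$.

**Step 3: The other components have surplus edges.** Let $D$ be a component of $K-Z$ that is not a chain. Let it have $v_D$ vertices, and let $v_D+\mu_D$ edges have at least one end in it. We claim that
$$v_D\le(p-\tfrac54)\mu_D.\tag{6}$$

Let $e^-$ count the edges from $Z$ to $D$, and let $e^+$ count those from $D$ to $Z$. Let $x^-$ and $x^+$ be the sums over $D$ of (in-degree $-\,1$) and (out-degree $-\,1$), respectively. All the summands are nonnegative, and
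$$\mu_D=x^-+e^+=x^++e^-\ge1.$$

Let $n_i$ be the number of vertices of $D$ whose distance to $Z$ is $i$. Then $n_1\le e^+$, and $n_{i+1}$ is at most the total in-degree of the vertices counted by $n_i$. So $n_i\le e^++x^-=\mu_D$ for every $i$. By Step 1 only $i\le p-1$ occurs, which gives $v_D\le(p-1)\mu_D-x^-$. By symmetry,
$$v_D\le(p-1)\mu_D-\max(x^-,x^+).$$

Since $D$ is connected, it contains at least $v_D-1$ edges. Hence $\mu_D\ge e^-+e^+-1$, which is equivalent to $x^-+x^+\ge\mu_D-1$. If $\mu_D\ge2$, then $\max(x^-,x^+)\ge\mu_D/4$ and (6) follows. If $\mu_D=1$, then $x^-=x^+=0$, so $D$ is a path. It is not a chain, so $v_D\le p-2$, and (6) follows again.

**Step 4: Counting.** Let $v'$ and $\mu'$ be the sums of $v_D$ and $\mu_D$ over the components that are not chains. Apply (Q1) to these components together with $Z$, and then use (6):
$$(p-\tfrac98)(\mu'-|Z|)\le v'+|Z|\le(p-\tfrac54)\mu'+|Z|.$$
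Thus $\mu'\le8p|Z|$ and $v'\le8p^2|Z|$. Adding $Z$ and the chains gives
$$v\le\bigl(1+(p-1)(16+2p)+8p^2\bigr)|Z|\le17p^2|Z|.$$
By (5), $v\le102p^2v/\Delta<v$, a contradiction. □

### 3.3. Inferences on Backbones with $q\le2p-2$

The remaining results use one construction, which we call a *row–column network*. It is specified by finite sets of rows, columns and tags, a map $\sigma$ from row–column pairs to rows, and a set of correspondents.

For each row $x$, tag $h$ and column $y$, there is a *line* $(x,h,y)$. This is a directed path on $p-1$ new vertices, whose edges we call *inner*. Every vertex $z$ has a nonempty set of rows $\mathrm{Row}(z)$, a nonempty set of columns $\mathrm{Col}(z)$, and a tag. On the line $(x,h,y)$ we put
$$\mathrm{Row}(z)=\{\sigma(x,y)\},\qquad\mathrm{Col}(z)=\{y\}.$$
The tags of the vertices, and the sets of the correspondents, are specified in each application. The other edges, with loops omitted, are:

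- an *entry edge* from $z$ to the first vertex of $(x,h,y)$, whenever $x\in\mathrm{Row}(z)$ and $h$ is the tag of $z$;
- an *exit edge* from the last vertex of $(x,h,y)$ to $z$, whenever $y\in\mathrm{Col}(z)$.

Any vertex reaches any other through a single line, so the diameter is at most $p$.

**Lemma 3:** Let $P$ be a path from $u$ to $v$, where $\mathrm{Col}(u)\cap\mathrm{Col}(v)=\emptyset$. Suppose one of the following holds.

1. Both $u$ and $v$ are correspondents, and $P$ has length at most $2p-1$.
2. The vertex $u$ is the first vertex of a line, $v$ is a correspondent, and $P$ has length at most $2p-2$.
3. The vertex $u$ is the first vertex of a line, $v$ is the last vertex of a line $(x,h,y)$, and $P$ has length at most $2p-2$. Moreover, no vertex $z$ with $\mathrm{Col}(z)\supseteq\mathrm{Col}(u)$ has tag $h$.

Then $P$ has an initial segment of entry and inner edges that includes an entry edge and ends at the last vertex of a line whose column is in $\mathrm{Col}(v)$.

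**Proof:** Let $P_0$ be the longest initial segment made of entry and inner edges. Either it is all of $P$ or it is followed by an exit edge. In both cases it ends at the last vertex of a line. If the column of this line is in $\mathrm{Col}(v)$, then $P_0$ contains an entry edge, because $\mathrm{Col}(u)$ and $\mathrm{Col}(v)$ are disjoint. In that case we are done.

Otherwise $P_0$ is followed by an exit edge. An inner or exit edge from a line in column $y'$ ends at a vertex whose column set contains $y'$, and only entry edges leave correspondents. So $P$ must use an entry edge later.

The segment $P_0$ has at least $p-2$ edges, and at least $p-1$ if it contains an entry edge, as it does when $u$ is a correspondent. The part of $P$ that begins with the later entry edge has at least $p-1$ edges, and at least $p$ when $v$ is a correspondent. Including the exit edge, $P$ has length at least $2p$, $2p-1$ and $2p-2$ in the three respective cases. This rules out cases 1 and 2.

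In case 3, equality must hold. Then $P$ consists of the line of $u$, an exit edge to a vertex $z$, an entry edge, and the line of $v$. So $\mathrm{Col}(z)\supseteq\mathrm{Col}(u)$ and $z$ has tag $h$, contrary to assumption. □

**Theorem 4:** For every $L\ge1$, there is a network with two correspondents and $n=2(p-1)L+2$ vertices in which every $(2p-2)$-backbone has at least $L+2\ge n/(2p-2)$ vertices.

**Proof:** Take rows $\mathbb Z_L$, columns $\{1,2\}$, a single tag, and $\sigma(x,y)=x+1$. For $y=1,2$, let the correspondent $\tau_y$ have row set $\{0\}$ and column set $\{y\}$.

A backbone contains an out-neighbour of $\tau_1$, which is the first vertex of a line in row 0. Suppose it contains the first vertex of a line in row $x$. Apply case 2 of Lemma 3 to this vertex and the correspondent of the other column. The first entry edge of the path leads to the first vertex of a line in row $x+1$. The backbone therefore meets all $L$ rows. □

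### 3.4. Inferences on Computational Complexity

Every backbone has at least $t$ vertices. So for $q\ge2p$, Theorem 1 is a linear-time approximation with ratio at most $1+(p-1)2^p$. The next two theorems complete part (d).

**Theorem 5:** For fixed $p\le q\le2p-1$, approximating a smallest $q$-backbone within any constant factor is NP-hard.

**Proof:** Given nonempty sets $C_1,\dots,C_k\subseteq U$, it is NP-hard to approximate a smallest set meeting all of them within any constant factor [11]. Let $X$ be such a smallest hitting set, and put $M=k+1$ and $[M]=\{1,\dots,M\}$.

Take rows $[M]\times U$, columns $[M]$, a single tag, and $\sigma(x,y)=x$. For $i\in[M]$ and $j\le k$, add a correspondent $\tau_{ij}$ with row set $\{i\}\times C_j$ and column set $\{i\}$. The correspondents and the lines in rows $[M]\times X$ form a $p$-backbone. Its size is $Mk+(p-1)M^2|X|\le pM^2|X|$.

Conversely, let $S$ be a $q$-backbone, and let $i\ne y$. Apply case 1 of Lemma 3 to $\tau_{ij}$ and $\tau_{y1}$, for each $j$. It shows that the elements $u\in U$ for which $S$ meets the line in row $(i,u)$ and column $y$ form a hitting set. For some pair $(i,y)$, this set has size at most $|S|/(M(M-1))\le2|S|/M^2$. A $c$-approximate backbone thus yields a $2pc$-approximate hitting set. □

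**Theorem 6:** For fixed $p\le q\le2p-2$ and $0<\varepsilon<1$, approximating a smallest $q$-backbone within $n^{1-\varepsilon}$ is NP-hard.

**Proof:** Satisfiability is NP-complete for formulas in which each clause has at most three literals, either all positive or all negative [12]. Take such a formula with variables $1,\dots,\nu$, and identify each clause with its set of variables.

The rows are $0,1,\dots,\nu$ together with *chain rows* $\ell_j$ for $j\in\mathbb Z_L$. The columns are $0,1,\dots,\nu$ together with $g_1,\dots,g_4$. The tags are $0,\dots,4$. A vertex has tag $c$ if its column set is $\{g_c\}$, and tag 0 otherwise. Put
$$\sigma(i,i)=\ell_0\ \ (1\le i\le\nu),\qquad\sigma(\ell_j,y)=\ell_{j+1},\qquad\sigma(x,y)=x\ \text{ otherwise}.$$
The correspondents are as follows.

| Correspondent | Row set | Column set |
|---|---|---|
| $\tau_c$, for $c=1,\dots,4$ | $\{0\}$ | $\{g_c\}$ |
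| each positive clause $C$ | $C$ | $\{0\}$ |
| each negative clause $C$ | $\{0\}$ | $C$ |

Put $A=t+5(p-1)(\nu+1)(\nu+5)$, so that $n\le2AL$.

**Scenario 1: The formula is satisfiable.** Keep row 0 and the rows of the true variables. Keep columns $0,g_1,\dots,g_4$ and the columns of the false variables. Let $S$ consist of the correspondents and all lines whose row and column are both kept. Every vertex of $S$ has a kept row in its row set and a kept column in its column set. So $S$ is a $p$-backbone, and $|S|\le A$.

**Scenario 2: Some $q$-backbone $S$ has fewer than $L$ vertices.** Then $S$ contains no first vertex of a line $(x,h,y)$ for which $\sigma(x,y)$ is a chain row. Otherwise the argument of Theorem 4 would show that $S$ meets all $L$ chain rows. Consequently, the lines entered by a segment from Lemma 3 all lie in one row, and this row belongs to $\mathrm{Row}(u)$.

Set variable $i$ to true exactly when $S$ contains first vertices of lines in row $i$ and two different columns among $g_1,\dots,g_4$.

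Let $C$ be a positive clause. For each $c$, case 1 applied to $C$ and $\tau_c$ gives a line of $S$ with row in $C$ and column $g_c$. Since $|C|\le3$, two of these four lines share a row. So $C$ is satisfied.

Let $C$ be a negative clause. Case 1 applied to $\tau_1$ and $C$ gives a vertex $v\in S$ that is the last vertex of a line $(x,h,i)$ with $i\in C$. Suppose $i$ is true. Then $S$ contains the first vertex $u$ of a line in row $i$ and column $g_c$, for some $c\ne h$. Case 3 applies to $u$ and $v$. It gives a line of $S$ in row $i$ and column $i$, which is impossible because $\sigma(i,i)=\ell_0$. So $i$ is false and $C$ is satisfied.

Finally, take $L=A^{\lceil3/\varepsilon\rceil}$. The network has polynomial size, and $An^{1-\varepsilon}\le2A^2L^{1-\varepsilon}<L$. An $n^{1-\varepsilon}$-approximation therefore returns fewer than $L$ vertices exactly when the formula is satisfiable. □

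### 3.5. Summary of Inferences

- If the diameter may double, the number of banks that must remain is linear in the number of correspondents, however large the network is (Theorem 1).
- In the worst case, the recursion of Theorem 1 is asymptotically optimal at $q=2p$, and optimal within a factor of 8 for larger $q$ (Theorem 2).
- If the diameter must stay below $2p$, even by one step, no bound in terms of $p$ and $t$ exists (Theorems 3 and 4).
- In the setting of [1], where $q=p$, the number of retained banks cannot be approximated within $n^{1-\varepsilon}$ unless P = NP (Theorem 6).

## 4. NUMERICAL RESULTS

The giant component reported in [1] has diameter 6. Table 1 evaluates Theorems 1 and 2 for $p=6$. The entries are worst-case bounds computed from the recurrence; no payment data were used.

**Table 1.** Intermediaries per correspondent for $p=6$

| Permitted diameter $q$ | 12 | 13 | 14 | 15 | 16 |
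|---|---|---|---|---|---|
| Always sufficient | 320 | 105 | 40 | 35 | 20 |
| Necessary in some networks, as $t\to\infty$ | 320 | 65 | 20 | 15 | 10 |

For $q=11$, a fixed number of correspondents can force more than $n^{1/60}$ banks to remain. For $q\le10$, two correspondents can force $n/10$.

## 5. CONCLUSIONS

Twice the original diameter is the exact threshold for removing intermediaries from a directed network. From that value on, a small backbone always exists and can be found in linear time. Below it, backbones can be arbitrarily large for a fixed number of correspondents, and their minimum size is hard to approximate. The exponential cost at the threshold is specific to digraphs, since in undirected graphs the cost is at most linear in $p$.

Two quantitative questions remain. For $q>2p$, the leading constant is known only within a factor of 8. For $q=2p-1$ and a large fixed number of correspondents, the worst-case size lies between $n^{1/(10p)}$ and $n$, and we have not determined its exponent.

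## Appendix A: Proof of Proposition 1

Put $\theta=1/(100p^2)$. Include each possible edge on $n$ vertices independently with probability $\xi=n^{-1+1/p+\theta}$, and choose $T$ uniformly at random. We show that each required property holds with probability tending to one.

*Diameter.* Fix $u\ne v$. Let layer 0 be $\{u\}$, and divide the vertices other than $u$ and $v$ into layers $1,\dots,p-1$, each of size at least $n/p$. Suppose at least $n^{(i-1)/p}$ vertices of layer $i-1$ have been reached from $u$. Each vertex of layer $i$ independently receives an edge from them with probability at least $n^{(i-1)/p}\xi/2$. The expected number reached is thus at least $n^{i/p+\theta}/(2p)$.

By Chernoff's inequality, at least $n^{i/p}$ vertices of layer $i$ are reached, except with probability $\exp(-n^{\Omega(1)})$. The reached part of layer $p-1$ sends no edge to $v$ with probability at most $\exp(-n^\theta)$. A union bound over all pairs gives diameter at most $p$.

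*Property (Q1).* Put $m=p-\frac98$ and $c=1/(10p)$. For $v\le n^c$, let $e=\lfloor(1+1/m)v\rfloor+1$. Since $3v\xi<1$ for large $n$, the probability that some $v$ vertices span at least $e$ edges is at most
$$\binom nv\binom{v^2}{e}\xi^e\le\left[\frac{3n}{v}(3v\xi)^{1+1/m}\right]^v.$$
The bracket increases with $v$. At $v=n^c$ it is $O(n^{\kappa/m})$, where
$$\kappa=c-1+(m+1)\left(\frac1p+\theta\right)<\frac1{10p}-\frac1{8p}+\frac1{100p}<0.$$
The sum over $v$ therefore tends to zero.

*Property (Q2).* By Chernoff's inequality, all in-degrees and out-degrees are at most $2n\xi$ with probability tending to one. Each ball of radius $p-1$ then has $O(n^{1-0.99/p})$ vertices. Such a ball contains at least $2p$ members of $T$ with probability $O(n^{-1.98})$. A union bound over the $2n$ balls completes the proof. □
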